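# Clusters in the Solution Space of Wide ReLU Committee Machines at Small Load

Claude

*Autonomous unpublished manuscript*

## Abstract

The solution space of a classifier is the set of weights that reproduce every label of a dataset. For a fully connected two-layer ReLU network with $N$ inputs, $K$ hidden weights of fixed norm and fixed output weights $\pm1$, replica theory predicts that this space splits at about $0.897NK$ random patterns. We prove that order $N$ patterns already split it. Let $K$ be a sufficiently large fixed multiple of four, let $N\to\infty$, and take $P$ Gaussian patterns with random labels, where $CN\le P\le cNK$. At any fixed margin, the number of connected components is then $\exp\Theta(NK\log(P/N))$ with high probability. The components that we construct break every permutation symmetry of the hidden units and are separated by extensive loss barriers. For $P\le N-2$, the zero-margin solution space is connected. These statements concern the whole solution space and do not contradict the replica prediction for typical solutions.

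## 1 Introduction

### 1.1 Background and motivation

A network with many more weights than examples has many exact solutions. Those found by gradient descent are often joined by paths of low loss [2], which suggests that enough overparameterization makes the solution space connected.

Statistical mechanics gives a quantitative version of this idea. Nishiyama and Ohzeki [1] applied the replica method to the fully connected committee machine (FCM), a two-layer network with hidden weights of fixed norm and output weights $\pm1$. For ReLU at zero margin, they found a transition at the load $\alpha=P/(NK)\approx0.897$. Below it, permuting the hidden units keeps a solution in its *cluster*, that is, in its connected component. Above it, this symmetry breaks and the solution space splits.

The replica method weights solutions by volume, so it describes typical solutions. We ask how far its picture of the symmetric phase extends to all solutions. For large widths divisible by four, we show that at zero margin connectivity is lost at a load of order $1/K$. From there up to a small constant load, we determine the logarithm of the number of clusters within a constant factor. At a fixed dataset size, this logarithm grows linearly with the width.

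### 1.2 Related works

Permutation symmetry breaking was first studied for committee machines with sign activations [3]. Monasson and Zecchina [4] counted the regions of weight space associated with internal representations. These calculations, like those of [1], are heuristic. For the symmetric binary perceptron, typical solutions are known to be isolated [5]. There the weights are discrete, and distance replaces topological connectivity.

Connectivity theorems for continuous weights usually train the output layer. Freeman and Bruna [6] proved approximate connectivity at very large widths. Nguyen [7] proved connectivity of sublevel sets at width $P+1$ for activations such as the leaky ReLU. Dropout-stable solutions are joined by low-loss paths [8, 9].

The closest negative result is that of Kuditipudi et al. [8, Theorem 4]. For each width, they construct a special dataset on which an overparameterized ReLU network has disconnected global minima. Spurious local minima of Gaussian population losses are also known [10], including examples that persist at every larger width [11]. Our data are random, and we count components of the set of exact solutions. We know of no earlier disconnection theorem for the FCM at small load.

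Our proof uses planting [12] and the second-moment method for projections of Gaussian data [13]. It also uses feedback on lagging patterns in the spirit of Kim and Roche [14], and a Kashin-type representation [15].

### 1.3 Organization of this paper

Section 2 states the results and reduces them to the existence of certain certificates. Section 3 summarizes the results and lists open questions. Appendix A constructs the certificates.

## 2 Cluster Analysis

### 2.1 Setup

We use the model of [1], rescaled so that the hidden weights $W=(w_1,\dots,w_K)$ are unit vectors. The patterns $x_\mu\sim\mathsf N(0,I_N)$ are the independent rows of $X\in\mathbb R^{P\times N}$. The labels $y_\mu$ are independent uniform signs, and the output weights are $v_k=(-1)^k$. Define

$$m_\mu(W)=y_\mu\sum_{k=1}^K v_k\,\mathrm{ReLU}(x_\mu\cdot w_k).$$

The solution space at margin $\kappa$ and the hinge loss are

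$$\mathcal S_\kappa=\{W: m_\mu(W)>\kappa\sqrt K\text{ for all }\mu\},\qquad \mathrm{Loss}(W)=\sum_\mu(\kappa\sqrt K-m_\mu(W))_+ .$$

Let $\mathcal N$ be the number of clusters of $\mathcal S_\kappa$. "With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $K$. The letters $C,c$ denote positive absolute constants.

### 2.2 Main results

**Theorem 1.** *There is an absolute constant $\rho_0$, and for each $\kappa\in\mathbb R$ there are $\alpha_0>0$ and $K_0$, with the following property. Let $K\ge K_0$ be a multiple of four, and let $P/N\to\rho$ with $\rho_0\le\rho\le\alpha_0K$. Then w.h.p.*

$$10^{-6}NK\log\rho\ \le\ \log\mathcal N\ \le\ 3NK\log\rho .$$

*The lower bound holds for a family of clusters with three further properties.*

1. *Every nontrivial permutation of units with equal output weights maps each cluster of the family to a different cluster.*
2. *Within each of these clusters, every hidden weight varies by at most $K^{-1/1000}$.*
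3. *Every path between two of these clusters contains a point with $\mathrm{Loss}\ge K^{-1/500}N$.*

Taking $\rho=\alpha K$, the theorem covers every fixed load $\alpha\le\alpha_0$ at all sufficiently large widths divisible by four. At zero margin, its lower limit on $P$ is optimal up to the constant.

**Proposition 2.** *If $K$ is even and $P\le N-2$, then $\mathcal S_0$ is almost surely connected.*

*Proof.* Let $\mathcal Z$ be the cone of preactivation arrays $(z_{k\mu})$ for which all margins are positive. Adding $t\,y_\mu v_k$ to $z_{k\mu}$, with $t$ increasing from zero, decreases no margin. It eventually leads into the convex set $\{y_\mu v_kz_{k\mu}>0\}\subset\mathcal Z$. Thus $\mathcal Z$ is path connected.

Let $X^+$ be the pseudoinverse of $X$, which has rank $P$. Paths can be scaled down, so the part of $\mathcal Z$ where all $\|X^+z_k\|\le1$ is also path connected. The space $\mathcal S_0$ is parametrized continuously by $w_k=X^+z_k+(1-\|X^+z_k\|^2)^{1/2}e_k$. Here $e_k$ ranges over the unit sphere of $\ker X$, which is connected. ∎

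### 2.3 Upper bound on the number of clusters

A family of $m\ge n\ge2$ polynomials of degree at most $D$ divides $\mathbb R^n$ into at most $(50Dm/n)^n$ connected cells of constant signs [16]. Hence the forms $x_\mu\cdot w_k$ have at most $(50P/N)^{NK}$ sign patterns.

For each pattern, the margins are linear in $W$. The solutions with that pattern form a union of cells of $PK+P+K\le3PK$ polynomials of degree at most two. Thus $\mathcal N\le(15000P^2/N^2)^{NK}$, which gives the upper bound in Theorem 1.

### 2.4 Lower bound on the number of clusters

Every solution satisfies $\sum_\mu\lambda_\mu m_\mu>\kappa\sqrt K\sum_\mu\lambda_\mu$ for any positive multipliers $\lambda_\mu$. The left side is a sum of one term per hidden unit. We place each unit near a local maximum of its term and arrange that the inequality barely holds. No unit can then leave its peak.

#### 2.4.1 Certificates

Set

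$$\Omega=K^{1/10^4},\quad \beta=\min(\rho/4,\Omega),\quad \gamma=1/\log K,\quad \epsilon=K^{-2},\quad \sigma=K^{-11/12},$$

$$\delta=\Omega^{-11},\qquad m_*=\kappa\sqrt K+\Omega^{-15},\qquad J=K/2 .$$

We take $\alpha_0\le1/2$, so that $P\le KN$ and $\beta\ge\rho^{1/10^4}$. Condition on the labels. W.h.p. we can choose sets $A_+$ and $A_-$ of $\lfloor\beta N\rfloor$ patterns with labels $+1$ and $-1$. We call the elements of $A=A_+\cup A_-$ *anchors*.

Units $j$ and $J+j$ have the same output weight. We extend any list $w_1,\dots,w_J$ by $w_{J+j}=-w_j$, so that pair $j$ computes $|x\cdot w_j|$. For $\lambda\in[1,2]^A$, put $a_\mu=\lambda_\mu y_\mu$ on $A$ and $a_\mu=0$ elsewhere. Define an even function and a spherical cap by

$$F(w)=\sum_\mu a_\mu|x_\mu\cdot w|,\qquad B(w)=\Big\{\frac{w+u}{\|w+u\|}:u\perp w,\ \|u\|\le\delta\Big\}.$$

A *certificate* consists of $\lambda$ and unit vectors $w_j,\tilde w_j$ for $j\le J$. We require $|w_i\cdot w_j|\le1/2$ for $i\ne j$, $\|\tilde w_j-w_j\|\le\delta/4$, and the following conditions.

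- **(C1)** $\|X^{\mathsf T}a\|\le\epsilon N$.
- **(C2)** $v_j[F(w)-F(w_j)]$ is at most $K^{-1.05}N$ on $B(w_j)$, and at most $-\frac12\Omega^{-12}N$ on its boundary.
- **(C3)** $\sum_{j\le J}v_jF(w_j)\le m_*\sum_\mu\lambda_\mu+N/K$.
- **(C4)** $\|e\|\le K^{-1/70}\sqrt N$, where
$$e_\mu=(m_*-m_\mu(\tilde W))_++\sum_{j=J-1}^J(|x_\mu\cdot\tilde w_j|-\log K)_+ .$$

**Proposition 3.** *Under the assumptions of Theorem 1, for large $N$ and with probability at least $1/3$, the matrix $X$ has at least $\frac12\beta^{NK/20}$ certificates, any two of which satisfy $\max_j\|w_j-w_j'\|>\frac12\beta^{-2/3}$.*

We prove this in Appendix A. Each peak is a small plateau. About $(1-\gamma)N$ patterns sit at the kink of the activation, and $6\gamma N$ further patterns form walls at distance about $\sigma$. The plateau lets us correct the margins at almost no cost in $F$, while the walls confine the unit.

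#### 2.4.2 From certificates to clusters

We use Gordon's comparison inequality [17] in the following form. Let $G$ be a standard Gaussian matrix and $g,g'$ standard Gaussian vectors. Let $\mathcal U$ be a compact symmetric set of unit vectors, and $\Lambda$ a compact set in the ball of radius $r$. Then

$$\mathbb E\min_{u\in\mathcal U}\max_{\nu\in\Lambda}\langle\nu,Gu\rangle\ge\mathbb E\max_{\nu\in\Lambda}\langle\nu,g\rangle-r\Big(1+\mathbb E\max_{u\in\mathcal U}\langle u,g'\rangle\Big).\tag{1}$$

The min–max is $r$-Lipschitz in $G$, so it has fluctuations of order $r$.

**Lemma 4.** *W.h.p., for every $f\in\mathbb R^P$ there is $u$ such that $\|u\|$ and $\|Xu-f\|_\infty$ are at most $4\log K\,\|f\|/\sqrt N$.*

*Proof.* Let $\mathcal U$ consist of the unit vectors $\nu\in\mathbb R^P$ with $\|\nu\|_1\le\sqrt N/(4\log K)$. We have

$$\langle\nu,g'\rangle\le\|\nu\|_1\log K+\|(|g'|-\log K)_+\| .$$

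Since $P\le KN$, the Gaussian width of $\mathcal U$ is at most $\sqrt N/2$. By (1), w.h.p. $\|X^{\mathsf T}\nu\|\ge\sqrt N/4$ on $\mathcal U$. Thus $\|\nu\|_1+\|X^{\mathsf T}\nu\|\ge\sqrt N\|\nu\|/(4\log K)$ for all $\nu$. The claim is the dual form of this inequality. ∎

*Proof of the lower bound in Theorem 1.* By Gaussian concentration, w.h.p. $X$ is within Frobenius distance $N^{1/4}$ of a matrix with the property in Proposition 3. The certificates of that matrix satisfy (C1)–(C3) for $X$ up to $o(N)$, and (C4) up to $o(\sqrt N)$. Fix one of them, and let $\mathcal B=\prod_{k\le K}B(w_k)$.

*The boundary of $\mathcal B$ has positive loss.* Since $\mathrm{ReLU}(z)=(|z|+z)/2$, every $W'$ satisfies

$$\sum_\mu\lambda_\mu m_\mu(W')=\frac12\sum_{k\le K}v_k\big[F(w'_k)+\langle X^{\mathsf T}a,w'_k\rangle\big].$$

On the boundary of $\mathcal B$, conditions (C1)–(C3) bound this by

$$m_*\sum_\mu\lambda_\mu+CK^{-0.05}N-\tfrac14\Omega^{-12}N\ \le\ \kappa\sqrt K\sum_\mu\lambda_\mu-\tfrac15\Omega^{-12}N .$$

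Here we used $\sum_\mu\lambda_\mu\le4\Omega N$. Hence $\mathrm{Loss}\ge\Omega^{-12}N/10\ge K^{-1/500}N$ on the boundary.

*The interior of $\mathcal B$ contains a solution.* For $j\in\{J-1,J\}$, put $\tilde z_j=X\tilde w_j$ and define the target

$$z^*_{j\mu}=\operatorname{sgn}(\tilde z_{j\mu})\big[\min(|\tilde z_{j\mu}|,\log K)+2e_\mu\mathbf 1\{y_\mu=v_j\}\big].$$

Then $\|z_j^*-\tilde z_j\|\le3\|e\|$. Lemma 4 gives $u_j$ such that $\|u_j\|$ and $\|X(\tilde w_j+u_j)-z_j^*\|_\infty$ are at most $K^{-1/75}$.

Replace $\tilde w_j$ by the normalization of $\tilde w_j+u_j$. The new preactivations differ from $z^*_{j\mu}$ by at most $CK^{-1/75}(\log K+e_\mu)$. The two pairs have opposite output weights, so each new margin is at least

$$m_*-e_\mu+2e_\mu-CK^{-1/75}(\log K+e_\mu)>\kappa\sqrt K .$$

Every weight remains within $\delta/2$ of the center of its cap.

Thus $\mathcal B$ contains a whole cluster. Different certificates give disjoint sets $\mathcal B$, because $2\delta<\frac12\beta^{-2/3}$. This proves the count and property 3. The $K$ caps of one certificate are pairwise disjoint and have diameter at most $2\delta$, which proves properties 1 and 2. ∎

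## 3 Discussion

### 3.1 Summary of results

For large fixed widths divisible by four, the zero-margin solution space of the ReLU FCM loses connectivity between $N-2$ and $\rho_0N$ patterns. Beyond this point and up to load $\alpha_0$, it has $\exp\Theta(NK\log(P/N))$ clusters. Identifying permuted solutions does not change this order, since it divides the count by at most $K!$.

The symmetric phase of [1] therefore cannot be strengthened to connectivity of the solution space, or to permutation symmetry of every solution. At fixed $P/N\ge\rho_0$, no large constant width divisible by four restores either property.

### 3.2 Perspectives

We have not optimized the constants, and our $K_0$ is far beyond practical widths. The exact connectivity threshold and the leading constant of $\log\mathcal N$ remain open. We do not estimate the volume of our clusters or claim that training algorithms find them.

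The proof uses both the kink of the activation and the fixed amplitude of each unit. It does not cover the erf and quadratic activations of [1], or trainable output weights. It would be interesting to know whether the quadratic FCM is connected up to a positive load.

## Appendix A: Details of the construction

We choose small absolute constants $\theta_0$ and then $\eta$. After these we choose $\rho_0$, $\alpha_0$ and $K_0$, so that $\beta$ and $K$ are as large as needed. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$, in probability, and may depend on $K$. We write $\odot$ for the entrywise product, $\hat d=d/\|d\|$, and $\Pi_V$ for the orthogonal projection onto $V$. The variable $Z$ is standard normal.

### A.1 The multipliers

W.h.p. $\|X\|\le2\sqrt{KN}$ and $\|X_A\|\le2\sqrt{\beta N}$. For a fixed 1-Lipschitz $f$, symmetrization, contraction and concentration show that $\sum_{\mu\in A_\pm}f(x_\mu\cdot u)$ is within $C\sqrt\beta N$ of its mean, uniformly over unit $u$. Consequently, for all $u\ne0$,

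$$\sum_{\mu\in A_\pm}|x_\mu\cdot u|\ge\tfrac12\beta N\|u\|,\qquad \sum_{\mu\in A}\big[2(y_\mu x_\mu\cdot u)_+-(-y_\mu x_\mu\cdot u)_+\big]>0 .\tag{A.1}$$

The second sum equals $\max_\lambda\langle X^{\mathsf T}a,u\rangle$. By convex separation, some $\lambda\in[1,2]^A$ has $X^{\mathsf T}a=0$. Projected gradient descent on $\frac12\|X^{\mathsf T}a\|^2$, with step $1/(4\beta N)$, reaches $\|X^{\mathsf T}a\|^2\le8\beta^2N^2/n$ after $n$ steps. Hence a number of steps independent of $N$ gives (C1).

This algorithm sees $X$ only through matrix–vector products. Let $L$ be the span of the vectors multiplied by $X^{\mathsf T}$. Multiply $X$ also by a basis of $X^{\mathsf T}L$, and let $R$ be the span of all vectors multiplied by $X$. Gaussian conditioning on successive linear measurements [18] gives

$$X=X\Pi_R+(I-\Pi_L)G_0(I-\Pi_R).\tag{A.2}$$

Here $G_0$ is standard Gaussian and independent of $\mathcal H_0=(\lambda,L,R,X\Pi_R)$. The dimensions of $L$ and $R$ are $O(1)$.

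### A.2 Planting one pair

Fix a bounded even function $\chi$ with $\mathbb E\chi(Z)=0$ and $\mathbb E|Z|\chi(Z)=1$. Given a sign $v$ and *tilts* $t\in\mathbb R^P$, draw a *profile* $(S,T,z,b)$ independently over $\mu$ as follows.

- If $\mu\in A_{-v}$, then with probability $p_1=(1-\gamma)/\beta$ put $\mu$ in $S$. Draw $z_\mu\sim\mathsf N(0,\epsilon^2)$ and, independently, $b_\mu$ uniform on $[-\frac12,\frac12]$.
- If $\mu\in A_{-v}$, then with probability $p_2=6\gamma/\beta$ put $\mu$ in $T$ instead. Draw $z_\mu\sim\mathsf N(0,\sigma^2)$ and set $b_\mu=\operatorname{sgn}z_\mu$.
- In all other cases, draw $z_\mu$ with density $1+t_\mu\chi$ relative to $\mathsf N(0,1)$, and set $b_\mu=\operatorname{sgn}z_\mu$.

Call the tilts *admissible* if $\|t\|_\infty\le\eta$ and $\|t\|^2\le\eta N$. Let $\mathcal E$ be the event that $|S|$ and $|T|$ are within $N^{2/3}$ of $(1-\gamma)N$ and $6\gamma N$. It holds w.h.p. Put $d=a\odot b$.

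**Lemma A.1.** *Take an admissible profile conditioned on $\mathcal E$, a uniform unit vector $w$, and a standard Gaussian matrix $G'$, all independent. Set*

$$\tilde G=zw^{\mathsf T}+\big(I-(1-\epsilon)\hat d\hat d^{\mathsf T}\big)G'(I-ww^{\mathsf T}).$$

*The following hold uniformly in $\lambda$ and $t$.*

*(a) $\tilde G$ can be coupled with a standard Gaussian matrix $G$ so that $\mathbb E\|G-\tilde G\|_F^2=O(\log N)$.*

*(b) W.h.p. $w$ is **light**: the conditional law of $w$ given $\tilde G$ assigns mass at most $\beta^{-N/10}$ to the ball of radius $\beta^{-2/3}$ about the sampled $w$.*

*Proof.* Let $\psi_\mu$ be the density of $z_\mu$ relative to $\mathsf N(0,1)$, given $S$ and $T$. Given $(w,S,T,b_S)$, the likelihood ratio of $\tilde G$ at $G$ is

$$\prod_\mu\psi_\mu((Gw)_\mu)\cdot\epsilon^{-(N-1)}\exp\Big(-\tfrac12(\epsilon^{-2}-1)\|(I-ww^{\mathsf T})G^{\mathsf T}\hat d\|^2\Big).$$

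Let $\mathcal L(G)$ be its average. To bound $\mathbb E\mathcal L(G)^2$, take two copies, the second marked by primes. Put

$$q=w\cdot w',\qquad\theta=\sqrt{1-q^2},\qquad\omega=\hat d\cdot\hat d'.$$

Drop the components in $\operatorname{span}(w,w')$ from the exponents. Each of the other $N-2$ coordinates integrates to $(1-(1-\epsilon^2)^2\omega^2)^{-1/2}$. Hence

$$\mathbb E\mathcal L^2\le O(\sqrt N)\int_{-1}^1\theta^{N-3}\,\mathbb E_q[\mathbf 1_{\mathcal E\cap\mathcal E'}\Psi\,\Gamma]\,dq,\tag{A.3}$$

where

$$\Psi=\prod_\mu\psi_\mu(z_\mu)\psi'_\mu(z'_\mu),\qquad\Gamma=\max(1-\omega^2,\epsilon^2)^{-(N-2)/2}.$$

Under $\mathbb E_q$, the pairs $(z_\mu,z'_\mu)$ are standard normal with correlation $q$. By symmetry we may assume $q\ge0$. We use two preliminary facts.

First, let $\phi_s$ be the density of $\mathsf N(0,s^2)$ relative to $\mathsf N(0,1)$. For $s,s'\in[\epsilon,1]$,

$$\mathbb E_q\phi_s(z)\phi_{s'}(z')=\big(1-q^2(1-s^2)(1-s'^2)\big)^{-1/2}\le1/\max(\theta,\epsilon).\tag{A.4}$$

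Second, on $\mathcal E$, averaging over $b_S$ alone gives

$$\mathbb E_{b_S}\Gamma\le(C\beta)^{N/2}.\tag{A.5}$$

To see this, let $n=|S|$ and $D=\operatorname{dist}(d_S,\mathbb Rd'_S)/\sqrt N$. Then $1-\omega^2\ge D^2/(8\beta)$. The vector $d_S$ has density at most one on $[-1,1]^n$. The volume of a cylinder therefore gives $\mathbb P(D\le x)\le(Cx)^{n-1}$, and so $\mathbb ED^{-(n-2)}\le C^N$. Finally, $\Gamma\le\epsilon^{-(N-n)}(1-\omega^2)^{-(n-2)/2}$ and $\epsilon^{-(N-n)}\le e^{3N}$.

*Case 1: $\theta\le\beta^{-2/3}$.* Let $n_2$ count the patterns in both $S\cup T$ and $S'\cup T'$. Put $x=\min(1,\beta\max(\theta,\epsilon))$. The expectation $\mathbb E_q[x^{n_2}\Psi]$ factorizes over patterns. By (A.4), each factor is at most $1+Ct_\mu^2+(C/\beta)\mathbf 1_{\mu\in A}$, so the product is at most $C^N$.

On $\mathcal E$ we have $n_2\le(1+6\gamma)N$. Since $x\ge\epsilon$, this gives $x^{-n_2}\le C^Nx^{-(N-3)}$. Also $\theta/x\le\beta^{-2/3}$. Together with (A.5), these bounds show that the integrand in (A.3) is at most $(C\beta^{-1/6})^N$.

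For the remaining cases, put $B_q(f)=\mathbb E_qf(z)f(z')$. This equals $\sum_n\hat f_n^2q^n$ in terms of Hermite coefficients, so $\sqrt{B_q}$ is a seminorm. We have $B_q(\chi)\le Cq^2$ and $B_q(\phi_s-1)\le q^2/\theta$. For $\theta\ge\beta^{-2/3}$, it follows that

$$\log\mathbb E_q\Psi\le Cq^2\big(\|t\|^2+N/(\beta\theta)\big)\le\tfrac N8\log(1/\theta).$$

Let $\pi$ be the probability law obtained by weighting $\mathbb E_q$ with $\Psi$. The patterns are independent under $\pi$, and (A.5) remains valid. We claim that

$$\mathbb E_\pi[\mathbf 1_{\mathcal E\cap\mathcal E'}\Gamma]\le C\theta^{-3N/4}.\tag{A.6}$$

*Case 2: $\beta^{-2/3}\le\theta\le\theta_0$.* On $A_v$, the signs $b_\mu,b'_\mu$ disagree with probability at least $c\theta$ and agree with probability at least $c$. Except with probability $2e^{-c\beta\theta N}$, there are at least $c\beta\theta N$ anchors of each kind, and then $1-\omega^2\ge c\theta$. The exceptional event does not involve $b_S$. Thus the left side of (A.6) is at most

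$$(c\theta)^{-N/2}+2(C\beta)^{N/2}e^{-c\beta^{1/3}N}.$$

This proves (A.6) when $\theta_0$ is small and $\beta$ is large.

*Case 3: $\theta\ge\theta_0$.* Put $\omega_0=B_q(\operatorname{sgn})=\frac2\pi\arcsin q$ and $q_0=\sqrt{1-\theta_0^2}$. The mean $\mathbb E_\pi b_\mu b'_\mu$ equals $B_q(f_\mu)$ divided by a normalizer that is at least one. Here

$$f_\mu=\big[(1-p_1-p_2)(1+t_\mu\chi)+p_2\phi_\sigma\big]\operatorname{sgn},$$

with $p_1=p_2=0$ outside $A_{-v}$. Odd functions satisfy $B_q(f)\le(q/q_0)B_{q_0}(|f|)$. By (A.4) and the triangle inequality,

$$0\le\mathbb E_\pi b_\mu b'_\mu\le(1+C\eta)\omega_0 .$$

Let $U=|d\cdot d'-\mathbb E_\pi d\cdot d'|/\|a\|^2$. Hoeffding's inequality gives $\pi(U\ge x)\le2e^{-c\beta Nx^2}$. On $\mathcal E\cap\mathcal E'$, both $\|d\|^2$ and $\|d'\|^2$ are at least $(1-C/\beta)\|a\|^2$. Hence

$$\omega^2\le(1+C\eta)\omega_0^2+CU^2/\eta .$$

We also have $1-\omega_0^2\ge\cos(\pi\omega_0/2)=\theta$. When $U\le\eta$, these bounds keep $\omega^2$ away from one and give

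$$-\log(1-\omega^2)\le(1+C\eta)\log(1/\theta)+CU^2/\eta .$$

Thus $\Gamma\le\theta^{-3N/4}e^{CNU^2/\eta}$, and the last factor has bounded expectation for large $\beta$.

On $\mathcal E$, changing $b_S$ changes $U$ by at most $C/\beta$. The event $U>\eta$ is therefore contained in an event that does not involve $b_S$ and implies $U>\eta/2$. By (A.5), it contributes at most $2(C\beta)^{N/2}e^{-c\beta\eta^2N}\le1$. This proves (A.6).

The integrand in (A.3) is thus bounded, and $\mathbb E\mathcal L^2=O(\sqrt N)$. The relative entropy of $\tilde G$ with respect to $G$ is at most $\log\mathbb E\mathcal L^2$. Talagrand's inequality [19] bounds the squared Wasserstein distance to a standard Gaussian by twice the relative entropy. This proves (a).

For (b), let $Y$ be the contribution to $\mathcal L(\tilde G)$ from vectors within $\beta^{-2/3}$ of $w$. Case 1 gives $\mathbb EY\le(C\beta^{-1/6})^N$. Also $\mathbb P(\mathcal L(\tilde G)\le e^{-N})\le e^{-N}$. The mass in question is $Y/\mathcal L(\tilde G)$, so Markov's inequality proves (b). ∎

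### A.3 Steering the margins

Draw profiles $(S_j,T_j,z_j,b_j)$ with signs $v_j$, successively for $j=1,\dots,J$ and without conditioning on $\mathcal E$. Define

$$\Sigma_{j\mu}=y_\mu\sum_{i\le j}v_i\big(|z_{i\mu}|-\mathbb E|Z|\big).$$

We can give the $j$th increment a prescribed small conditional mean $D_{j\mu}$ by using a tilt with

$$|t_{j\mu}|\le2|D_{j\mu}|+(C/\beta)\mathbf 1_{\mu\in A}.\tag{A.7}$$

For an anchor, set

$$r_{j\mu}=\Sigma_{j\mu}-\frac{jm_*}J,\qquad D_{j\mu}=\frac{m_*}J-\operatorname{clip}(\Omega^{-3}r_{j-1,\mu}),$$

where clip truncates to $[-\Omega^{-1},\Omega^{-1}]$. For any other pattern, set

$$s_{j\mu}=\sqrt K+\Sigma_{j\mu}-\frac{j(m_*+\sqrt K)}J,\qquad D_{j\mu}=\frac{m_*+\sqrt K}J+\frac M{\max(s_{j-1,\mu},K^{1/4})},$$

where $M$ is an absolute constant. Write $r_\mu=r_{J\mu}$ and $s_\mu=s_{J\mu}$. Since $\sum_{j\le J} v_j=0$,

$$y_\mu\sum_{j\le J}v_j|z_{j\mu}|=\begin{cases}m_*+r_\mu,&\mu\in A,\\ m_*+s_\mu,&\mu\notin A.\end{cases}\tag{A.8}$$

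**Lemma A.2.** *The tilts are admissible w.h.p., and*

$$\mathbb E\cosh(\Omega^{-3/2}r_\mu)\le C,\qquad|\mathbb Er_\mu|\le K^{-10},\qquad\mathbb E(K^{1/4}-s_\mu)_+^2\le CK^{-3}.$$

*Proof.* Each centered increment $\xi$ satisfies $\mathbb Ee^{u\xi}\le e^{C_1u^2}$ given the past, with $C_1$ absolute.

For anchors, take $u=\Omega^{-3/2}$ and $V(r)=\cosh(ur)$. If $u|r|\ge2C_1+4$, the drift toward zero is at least $(2C_1+4)u$. One step then multiplies the expectation of $V$ by at most $1-u^2$. Otherwise, one step adds at most $Cu^2$. Hence

$$\mathbb EV(r_j)\le(1-u^2)\mathbb EV(r_{j-1})+Cu^2,$$

which proves the first bound. Clipping occurs only when $u|r|\ge\sqrt\Omega$. Therefore $|\mathbb Er_j-(1-u^2)\mathbb Er_{j-1}|\le Ce^{-\sqrt\Omega/2}$, which proves the second.

For the other patterns, put $\bar s=\max(s,K^{1/4})$ and

$$V(s)=\int_0^{K^{-1/4}}u^{39}e^{-us}\,du .$$

The expected change of $V$ in one step is at most

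$$\int_0^{K^{-1/4}}u^{39}e^{-us}\Big(-\frac{Mu}{2\bar s}+2C_1u^2\Big)du .$$

Over this interval, $\int u^{41}e^{-us}du\le(41/\bar s)\int u^{40}e^{-us}du$. This follows by integration by parts if $s>K^{1/4}$, and from $u\le K^{-1/4}$ otherwise. Thus $V(s_j)$ is a supermartingale for $M=164C_1$.

Since $V(s)\ge c\bar s^{-40}$, we obtain $\mathbb E\bar s_j^{-40}\le CK^{-20}$. In particular, $\mathbb P(s_\mu\le K^{1/4})\le CK^{-10}$. Cauchy–Schwarz and $\mathbb Es_\mu^4\le CK^4$ give the third bound.

We also obtain $\mathbb ED_{j\mu}^2\le C(1+\kappa^2)/K$ outside $A$. By (A.7) and independence over patterns, w.h.p.

$$\|t_j\|^2\le CN\big(\beta^{-1}+\alpha_0(1+\kappa^2)\big)\le\eta N .$$

The bound on $\|t_j\|_\infty$ follows directly from (A.7). ∎

The profiles do not depend on $\lambda$. Independence over patterns therefore gives, w.h.p.,

$$\Big|\sum_{\mu\in A_\pm}\lambda_\mu r_\mu\Big|\le K^{-9}N,\qquad\|r\|^2\le C\beta\Omega^3N,\qquad\|r\|_\infty,\ \|z_j\|_\infty\le(\log N)^2.\tag{A.9}$$

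### A.4 Planting all pairs

Let $\mathcal H_j$ consist of $\mathcal H_0$, the first $j$ profiles, and $w_1,\dots,w_j$. Suppose that $G_{j-1}$ is standard Gaussian and independent of $\mathcal H_{j-1}$. Use the tilts of Section A.3, and declare failure if they are not admissible.

Given $\mathcal H_{j-1}$, draw $\tilde G_j$ from $G_{j-1}$ by the coupling in Lemma A.1. Then draw $w_j$, the $j$th profile and $G_j=G'$ from their conditional law given $\tilde G_j$. Both draws use fresh randomness. The new matrix $G_j$ is standard Gaussian and independent of $\mathcal H_j$, so we can continue. Write $G=G_J$.

Up to $o(1)$ in total variation, the profiles have the law of Section A.3 and the $w_j$ are independent and uniform. The profiles, the $w_j$, $\mathcal H_0$ and $G$ are then mutually independent. We compute under this law.

The tilts depend only on absolute values. Hence the signs $\tau_{j\mu}=\operatorname{sgn}z_{j\mu}$ are independent and uniform, even given all $|z_{i\nu}|$, $\tau_{i\nu}b_{i\nu}$, $S_i$ and $T_i$. If $(f,e)$ is independent of $\tau_j$ and $\|f\|_\infty\le(\log N)^2$, Chebyshev's inequality gives, w.h.p.,

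$$|\langle\tau_j\odot f,e\rangle|\le N^{1/4}\|e\|.\tag{A.10}$$

Thus $z_j$ and $d_j$ are asymptotically orthogonal to $L$, to $XR$, and to $z_i,d_i$ for $i\ne j$. The $w_j$ are asymptotically orthogonal to one another and to $R$. Substituting the $J$ couplings into (A.2) yields

$$X=X\Pi_R+\sum_{j\le J}z_jw_j^{\mathsf T}+\Big(I-\Pi_L-(1-\epsilon)\sum_{j\le J}\hat d_j\hat d_j^{\mathsf T}\Big)G\Pi+E.\tag{A.11}$$

Here $\|E\|=o(\sqrt N)$, and $\Pi$ projects onto the orthogonal complement of $R+\operatorname{span}(w_1,\dots,w_J)$. In particular, w.h.p.

$$\|Xw_j-z_j\|=o(\sqrt N),\qquad|\langle d_j,Xu\rangle|\le C\epsilon\beta N\|u\|\quad\text{for all }u\perp w_j.\tag{A.12}$$

Equations (A.8), (A.9) and (A.12) imply (C3).

### A.5 The walls

Fix $j$, and drop this index from $S,T,z,b,d,v$.

**Lemma A.3.** *W.h.p., for all $u\perp w_j$,*

$$\Phi(u):=\sum_{\mu\in S}|x_\mu\cdot u|+\sum_{\mu\in T}(-b_\mu x_\mu\cdot u)_+\ge4N\|u\|/\Omega .$$

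*Proof.* Write $u=u_0+u_1$ with $u_1=\Pi u$. We bound the two components separately.

*The component $u_1$.* Put $n_*=(|S|+|T|/2)\,\mathbb E[Z^2;|Z|\le\log K]$. W.h.p. $(1+\gamma)N\le n_*\le2N$. Let $\Lambda$ consist of the vectors $\nu$ supported on $S\cup T$ that satisfy the following constraints.

- $\|\nu\|_\infty\le\log K$, $\|\nu\|^2\le n_*+N^{2/3}$, and $\nu_\mu b_\mu\le0$ on $T$.
- $|\langle\nu,d\rangle|\le20\gamma N$.
- $|\langle\nu,e\rangle|\le N^{1/4}\|e\|$ for $e$ in fixed orthonormal bases of $L$ and $XR$, and for $e=z_i,d_i$ with $i\ne j$.

For $\nu\in\Lambda$ we have $\langle\nu,Xu\rangle\le\Phi(u)\log K$. Use (A.11), $\|d\|\ge\sqrt{\beta N}$ and $\|G^{\mathsf T}\hat d\|\le2\sqrt N$ to obtain

$$\langle\nu,Xu\rangle\ge\langle\nu,Gu_1\rangle-40\gamma\beta^{-1/2}N\|u_1\|-o(N)\|u\| .$$

Given an independent Gaussian vector $g$, define $\nu_\mu=g_\mu\mathbf 1\{|g_\mu|\le\log K\}$ on $S\cup T$, and then set to zero the entries in $T$ with $g_\mu b_\mu>0$. We have $\langle\nu,g\rangle=\|\nu\|^2=n_*+O(\sqrt N)$. The inner product with $d$ receives $o(N)$ from $S$ and at most $2\sum_T|g_\mu|$ from $T$. The last constraints follow from (A.10), because $\tau_j\odot g$ is independent of $\tau_j$. Thus $\nu\in\Lambda$ w.h.p.

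Since also $0\in\Lambda$, inequality (1), applied given $\mathcal H_J$, shows that w.h.p.

$$\max_{\nu\in\Lambda}\langle\nu,Gu_1\rangle\ge\big(n_*-\sqrt{n_*N}-o(N)\big)\|u_1\|\ge\tfrac13\gamma N\|u_1\|$$

for all $u_1$. For large $\beta$, we conclude that

$$\Phi(u)\ge\tfrac14\gamma^2N\|u_1\|-o(N)\|u\|.\tag{A.13}$$

*The component $u_0$.* Put $e=\Pi_Ru_0$ and $f_i=w_i\cdot u_0$. Then $f_j=0$ and $\|e\|^2+\|f\|^2=(1+o(1))\|u_0\|^2$. Moreover, $Xu_0=Xe+\sum_if_iz_i+o(\sqrt N)\|u_0\|$.

For $i\ne j$, we have $\mathbb E[|z_{i\mu}|\mid\mu\in S]\ge1/2$. Indeed, membership in $S$ is independent of the past, and each step has conditional mean at least $1/2$. Apply Jensen's and Khintchine's inequalities to the signs. For $\mu\in A_{-v}$ and fixed $(e,f)$, this gives, conditionally on $\mathcal H_0$,

$$\mathbb E\,\mathbf 1_{\mu\in S}\Big|x_\mu\cdot e+\sum_if_iz_{i\mu}\Big|\ge p_1\max(|x_\mu\cdot e|,c\|f\|).$$

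By (A.1), the sum of these means is at least $cN(\|e\|+\|f\|)$. For bounded $(e,f)$, the sum of the independent terms has variance $O(N)$ and Lipschitz constant $O(N)$ in $(e,f)$. Since $(e,f)$ has bounded dimension, a finite net makes the estimate uniform. Thus

$$\Phi(u)\ge cN\|u_0\|-C\sqrt\beta N\|u_1\| .$$

Combining this with (A.13) gives $\Phi(u)\ge c\gamma^2\beta^{-1/2}N\|u\|$, which suffices. ∎

We now prove (C2). Take $u\perp w_j$ with $\|u\|\le\delta$. Put $\zeta=Xu$ and $\Delta_\mu=|z_\mu+\zeta_\mu|-|z_\mu|-b_\mu\zeta_\mu$. By (A.12),

$$v[F(w_j+u)-F(w_j)]\le C\epsilon\beta N+\sum_{A_v}\lambda_\mu\Delta_\mu-\sum_{A_{-v}}\lambda_\mu\Delta_\mu .$$

On $S$ we have $\Delta_\mu\ge\frac12|\zeta_\mu|-2|z_\mu|$. Outside $S$,

$$0\le\Delta_\mu=2(-b_\mu\zeta_\mu-|z_\mu|)_+\le2|\zeta_\mu|^{6/5}|z_\mu|^{-1/5}.\tag{A.14}$$

By Hölder's inequality and the law of large numbers, the sum over $A_v$ is at most

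$$4\|\zeta_A\|^{6/5}\Big(\sum_{A_v}|z_\mu|^{-1/2}\Big)^{2/5}\le C\beta N\|u\|^{6/5}.$$

The sum over $A_{-v}$ is at least $(\frac12\Phi(u)-C\sigma N)_+-C\epsilon N$. Normalizing $w_j+u$ to a unit vector $w$ changes $F$ by at most $C\beta N\|u\|^2$. Therefore

$$\frac{v[F(w)-F(w_j)]}N\le C\beta\epsilon+C\beta\|u\|^{6/5}-\big(2\|u\|/\Omega-C\sigma\big)_+ .$$

Note that $C\beta\delta^{1/5}\le1/(2\Omega)$. If $\|u\|\ge2C\sigma\Omega$, the right side is at most $C\beta\epsilon-\|u\|/\Omega$. Otherwise it is at most $K^{-1.05}$, because $\sigma^{6/5}=K^{-1.1}$. This proves (C2).

### A.6 Correcting the margins

We use the first $J-2$ pairs, of which $J'=J/2-1$ have each sign. Let $Q_j$ project onto

$$\{u\in\operatorname{range}\Pi:(Gu)_\mu=0\text{ for all }\mu\in S_j\}.$$

This subspace has dimension $n_j=\gamma N+o(N)$. Let $r^{(j)}$ equal $r$ on $A_{v_j}$ and zero elsewhere. Define

$$u_j=-\frac{Q_jG^{\mathsf T}(\tau_j\odot r^{(j)})}{J'n_j},\qquad\zeta_j=Gu_j,\qquad\tilde w_j=\frac{w_j+u_j}{\|w_j+u_j\|}.$$

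For the last two pairs, take $u_j=0$.

Let $g_\mu$ denote the rows of $G$. Separating the diagonal term gives

$$\zeta_{j\mu}=-\tau_{j\mu}\frac{r^{(j)}_\mu}{J'}\frac{\|Q_jg_\mu\|^2}{n_j}+\xi_{j\mu},\qquad \xi_{j\mu}=-\frac1{J'n_j}\sum_{\nu\ne\mu}\tau_{j\nu}r^{(j)}_\nu\langle Q_jg_\mu,Q_jg_\nu\rangle.\tag{A.15}$$

Both terms vanish on $S_j$. Given $\mathcal H_J$ and the rows in $S_j$, the other vectors $Q_jg_\mu$ are independent standard Gaussians in dimension $n_j$.

All moments below are restricted to the event that (A.9) holds and every profile satisfies $\mathcal E$. This event does not involve $G$ or the signs $\tau$. Put $\ell=\Omega^3/K$. Then $\|r\|^2/(J'^2n_j)\le\ell^2$. Hence $\zeta_{j\mu}$ and $\xi_{j\mu}$ have $L^p$ norm at most $C\ell$ for $p\le10$. Also $\|u_j\|\le2\ell\le\delta/4$ w.h.p.

We first estimate $\bar m_\mu=y_\mu\sum_jv_j|z_{j\mu}+\zeta_{j\mu}|$.

*Anchors.* The diagonal terms in (A.15) cancel $r_\mu$ in (A.8), up to $o(1)$ in $L^2$. The off-diagonal terms contribute $y_\mu\sum_jv_j\tau_{j\mu}\xi_{j\mu}$. This has $L^2$ norm at most $C\sqrt K\ell$, because the signs at $\mu$ are independent of $(\xi_{j\mu})_j$.

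The linearization error of pair $j$ vanishes on $S_j$. Elsewhere, (A.14) and Hölder's inequality bound its $L^2$ norm by $C\ell^{6/5}\sigma^{-1/5}$. Summing over the pairs gives

$$\|\bar m_\mu-m_*\|_{L^2}\le C\Omega^4K^{-1/60}.$$

*Other patterns.* By (A.8),

$$(m_*-\bar m_\mu)_+\le(K^{1/4}-s_\mu)_++\Big(\sum_j|\zeta_{j\mu}|-K^{1/4}\Big)_+ .$$

Lemma A.2 and the tenth-moment bound show that this has second moment at most $C\Omega^{30}K^{-2}$.

There are at most $2\Omega N$ anchors and $KN$ other patterns. Thus $\mathbb E\|(m_*-\bar m)_+\|^2\le K^{-1/32}N$. With probability at least $3/4-o(1)$,

$$\|(m_*-\bar m)_+\|\le2K^{-1/64}\sqrt N.\tag{A.16}$$

It remains to compare $\bar m$ with the true margins. By (A.11),

$$Xu_j=\zeta_j-\Pi_L\zeta_j-(1-\epsilon)\sum_i\langle\hat d_i,\zeta_j\rangle\hat d_i+o(\sqrt N).$$

For a unit vector $e$ in a basis of $L$, or $e=\hat d_i$ with $i\ne j$, apply (A.10) to $GQ_jG^{\mathsf T}e$. This gives $\langle e,\zeta_j\rangle=o(\sqrt N)$. For $i=j$, equation (A.15) gives

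$$\langle d_j,\zeta_j\rangle=-\frac{v_j}{J'}\sum_{\mu\in A_{v_j}}\lambda_\mu r_\mu+\sum_\mu a_\mu\tau_{j\mu}\xi_{j\mu}+o(N).$$

The second sum is an off-diagonal quadratic form in $\tau_j$. Its conditional second moment is at most $O(N^{-2})\|r\|_\infty^2\|GQ_jG^{\mathsf T}\|_F^2=o(N^2)$. By (A.9), w.h.p. $\|Xu_j-\zeta_j\|\le K^{-9}\sqrt N$.

Normalization changes $X(w_j+u_j)$ by at most $C\sqrt{KN}\ell^2$. Summing over $j$ and using (A.12), we obtain

$$\|m(\tilde W)-\bar m\|\le K^{-1/3}\sqrt N .$$

Finally, the Gaussian tails of $z_j$ give $\|(|Xw_j|-\log K)_+\|\le\sqrt N/K$ w.h.p. for the last two pairs. Together with (A.16), these bounds prove (C4).

### A.7 Counting the certificates

Call the construction *successful* if it produces a certificate and every $w_j$ is light. For large $N$, this has probability at least $2/3$. Hence, for a set of matrices $X$ of probability at least $1/3$, the conditional probability of success is at least $1/2$. Fix such an $X$.

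Given $X$ and all earlier draws, including $\tilde G_j$, the vector $w_j$ has the conditional law that appears in Lemma A.1(b). A ball of radius $\frac12\beta^{-2/3}$ that contains a light point has mass at most $\beta^{-N/10}$ under this law. Applying this at each step gives, for any fixed $w'_1,\dots,w'_J$,

$$\mathbb P\Big(\text{success and }\max_j\|w_j-w'_j\|\le\tfrac12\beta^{-2/3}\ \Big|\ X\Big)\le\beta^{-NJ/10}.$$

A maximal separated family of successful outcomes therefore has at least $\frac12\beta^{NJ/10}$ members. Since $J=K/2$, this proves Proposition 3. ∎
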